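# A truncated phase inequality for worst-case trace reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that any string of known length $n\ge2$ can be recovered from $\exp(O(p^{-1}(\log n)^{2.7}))$ independent deletion traces, where $p>0$ is the known retention probability. The bound becomes polynomial when the deletion probability is at most $n^{-\varepsilon}$ for a fixed $\varepsilon>0$. The alphabet is arbitrary, provided that retained symbols are observed exactly. This recovers OpenAI's sample bound for every $p$ and lowers its power of $\log n$. We keep the known multiscale plan and shorten its main step, chiefly by truncating a Fourier transform from below before applying the Poisson inequality. No claim is made about running time or optimality.

## Bound and comparison

A trace of a string $x$ of length $n$ is the subsequence left when each letter is kept independently with probability $p$. The observer knows $n$ and $p$ and receives independent traces, without the original positions. Reconstruction means outputting $x$ with probability at least $2/3$, whatever $x$ is. Logarithms are natural unless a base is shown.

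**Theorem 1.** *Let $n\ge2$, $0<p\le1$ and $q=1-p$. Put $X=1+\log n/(1+\log(1/q))$, with $X=1$ if $q=0$. Every binary string of length $n$ can be reconstructed from*
$$\exp\big(O(p^{-1}X^{1.7}\log n)\big)$$
*traces, with an absolute implied constant. In particular, $\exp(O(p^{-1}(\log n)^{2.7}))$ traces always suffice, and $n^{O_\varepsilon(1)}$ suffice if $q\le n^{-\varepsilon}$ for a fixed $\varepsilon>0$. The same bounds hold over any alphabet whose retained symbols are observed exactly.*

The first special case uses $X\le1+\log n$. The second uses $X\le1+1/\varepsilon$ and $p\ge1-2^{-\varepsilon}$.

Burudgunte, Valiant and Wang [1] proved the first quasipolynomial bound. They introduced the plan of repeatedly enlarging a window around the first mismatch and testing phases by products of Fourier transforms. OpenAI [6, Theorem 1] proved the theorem above with $X^2(1+\log X)^6$ in place of $X^{1.7}$. The simplest earlier proof of that bound known to us is in the companion paper [7], which also gives an efficient decoder. We do not recover the decoder.

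Much of our framework comes from these papers. Four-factor tests, anchoring at the latest position, and the final strip interpolation are in [6]. The sector hypothesis, the chain of frequency pairs in the form used here, the Gaussian contour deformation, and the use of a tree to control coefficient mass are in [7]. Like [7], we avoid the separated words, corrected masks and spectral compactification of [6]. Three changes remove work that remains in [7] even when it is specialized to two strings.

- **The phase step is one integral inequality.** The earlier proofs select good frequencies by solving an extremal problem for the Cauchy distribution: a vertex cover in [6], and a matching in [7]. We truncate the transform at a threshold and integrate once. The threshold cancels, and the overlap of two Cauchy densities replaces the extremal problem. The logarithmic loss per scale also falls from about $8$ to $6.3$.
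- **Each step supplies the next window.** No approximation or tilting argument is needed to insert a window.
- **Products stay unexpanded.** Positions are sorted once, at the end. The induction does not track interleavings, coefficient masses or merged gap parameters.

We use three classical results, stated where they are needed: the Poisson inequality, the three-lines theorem and Hoeffding's inequality.

## Filtered probes with Gaussian windows

Strings are binary until the last section. Fix distinct $x,y\in\{0,1\}^n$, and let $\delta$ be the total variation distance between their trace laws. The main task is to prove
$$\log(1/\delta)=O(p^{-1}X^{1.7}\log n).\tag{1}$$
If $q<1/n$, a trace of $x$ equals $x$ with probability $p^n\ge1/4$, and a trace of $y$ never does. So assume $1/n\le q<1$. Index the letters by $0,\dots,n-1$, extend both strings by zeros to $\mathbb Z$, and let $d$ be their first mismatch.

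A *filter* of *rate* $z$, where $\Re z>0$, is an operator
$$(Tg)(m)=(1-e^{-\Re z})\sum_{\gamma\ge\iota}e^{-z\gamma}g(m-\gamma),\qquad \iota\in\{0,1\}.$$
A *probe* $f$ assigns to each string $u\in\{0,1\}^n$ a sequence $f_u:\mathbb Z\to\mathbb C$. Probes are built by two rules.

- The letter probe $f_u(m)=u_m$ has size $1$.
- If $f,g$ are probes and $T$ is a filter, the pointwise product $f\cdot Tg$ is a probe. Its size is the sum of the two sizes.

The rates of a probe are those of all filters used to build it. By induction, $|f_u|\le1$, the sequence $f_u$ vanishes outside $[0,n)$, and $f_u(m)$ depends only on letters at positions at most $m$. The conjugate $\bar f$ is a probe of the same size with conjugate rates.

For a window width $\sigma\in[1,\infty]$, put
$$H_{f,\sigma}(s)=\sum_m\big(f_x(d+m)-f_y(d+m)\big)\,e^{-(m/\sigma)^2-sm}.$$
This is a finite sum in which only $m\ge0$ contributes. We will keep it large at a point $s$ that approaches $0$ within the sector
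$$\mathcal C=\{s:\ \Re s>0,\ |\Im s|\le\tfrac94\Re s\}.$$

**Scales.** Let $C_0$ be a large absolute constant, and set
$$L=1+\log(1/q),\qquad b=50+\lceil\log_2X\rceil,\qquad k=4^b,\qquad K=1.03^b,$$
$$a_0=1,\qquad a_{j+1}=\frac qK\min(a_j,\,ka_j^2),\qquad B_j=C_0\,6.3^j(b+L),\qquad \sigma_j=\frac{\sqrt{B_j}}{a_{j+1}}.$$
Since $1.03^{49}>4$, we have $K>4$ and $k\le K^{49}$. Hence $\sigma_{j+1}\ge3\sigma_j\ge3$ and $ka_{50}\le q/K\le e^{-L}$. Also $ka_{j+1}\le(ka_j)^2$, so
$$a_b\le e^{-XL}\le1/n.\tag{2}$$

In the other direction, $a_{j+1}\ge(q/K)a_j^2$ gives $\log(1/a_j)\le2^j(b+L)$. Therefore $\log\sigma_j\le\frac12\log B_j+2B_j/C_0$, while $B_j\ge C_0$. The implied constants in the induction will not depend on $C_0$. We may thus fix $C_0$ so large that each of the finitely many bounds of the form $O(\sigma_j^{O(1)})$ arising there is at most $e^{B_j/100}$.

**Induction goal.** At stage $j$, where $0\le j\le b$, we show that for every $\sigma\in[\sigma_j,\infty]$ there are a probe $f$ and a point $s\in\mathcal C$ with the following properties.

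- The size of $f$ is at most $4^j$. Each rate $z$ of $f$ satisfies $|z|\le Ca_{j'}$ and $\Re z\ge a_{j'+1}/C$ for some $j'<j$, where $C\ge2$ is absolute.
- $|s|\le50a_j$ and $|H_{f,\sigma}(s)|\ge e^{-B_j}$.

## One-letter base

Take the letter probe and $s=2$. For every $\sigma$,
$$|H_{f,\sigma}(2)|\ge1-\sum_{m\ge1}e^{-2m}>\tfrac12\ge e^{-B_0}.$$
This is the goal at stage $0$.

## Truncated phase step

Assume the goal at a stage $j<b$. Write $B=B_j$ and $\sigma=\sigma_j$, take the corresponding $f$ and $s$, and put $a=\Re s\le50$. For real $\theta$ define
$$F(\theta)=\frac1{6\sigma}\sum_mf_x(d+m)\,e^{-(m/\sigma)^2-i\theta m},$$
and define $G$ in the same way from $y$. Since $\sum_me^{-(m/\sigma)^2}\le3\sigma$, we have $|F|,|G|\le\frac12$. The function $H_{f,\sigma}/(6\sigma)$ is bounded by $1$ on the closed right half-plane, and its value at $i\theta$ is $F(\theta)-G(\theta)$.

Give $F(\theta)$ the signed frequency $\theta$, and give $\overline{F(\theta)}$ the signed frequency $-\theta$. Call a product of two to four such factors *balanced* if every frequency has modulus at most $202a$ and the signed sum has modulus at most $1/\sigma$. Its *discrepancy* is the modulus of its change when $F$ is replaced by $G$.

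**Claim.** *Some balanced product has discrepancy greater than $\Lambda=e^{-6.27B}$.*

Suppose not. Put $I=[-\frac54a,\frac54a]$ and $N=\lceil100\sigma\rceil$, so that $4N\Lambda\le1$. Define
$$t_0=\min_{h\in I}\ \max_{|\alpha|\le200a}|F(\alpha)F(\alpha+h)|,\qquad t=\max\big(t_0,\,2\sqrt{N\Lambda}\big),\qquad \eta=\frac{4N\Lambda}{t^2}.$$
Then $t,\eta\in(0,1]$. The truncated modulus is $M(\theta)=\max(|F(\theta)|,t)\le1$.

**Pointwise bounds.** We show that
$$|F(\theta)-G(\theta)|\le3M(\theta)\quad(|\theta|\le202a),\qquad\quad |F(\theta)-G(\theta)|\le3\eta M(\theta)\quad(\theta\in I).\tag{3}$$
The product $|F(\theta)|^2$ is balanced, so $|G|\le|F|+\sqrt\Lambda\le2M$. This proves the first bound, and also the second if $\eta=1$.

Now let $\eta<1$, so that $t=t_0$, and fix $\theta\in I$. For $1\le l\le N$, choose $|\alpha_l|\le200a$ such that
$$P_l=F(\alpha_l+l\theta/N)\,\overline{F(\alpha_l)}$$
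has modulus at least $t$. Let $Q_l$ be the same expression in $G$. Put $P_0=Q_0=1$ and $\rho_l=Q_l/P_l$.

The product $P_l\overline{P_{l-1}}$ has signed sum $\theta/N$, so it is balanced. Thus
$$|\rho_l\overline{\rho_{l-1}}-1|\le\Lambda/t^2=\eta/(4N).$$
Since $\rho_0=1$, the number $1/\overline{\rho_N}$ is a product of $N$ factors, each obtained from one $\rho_l\overline{\rho_{l-1}}$ by possibly conjugating and possibly inverting. Each factor is within $\eta/(3N)$ of $1$. Hence
$$|1/\overline{\rho_N}-1|\le e^{\eta/3}-1\le\eta/2,$$
and in particular $|Q_N|\ge t/2$.

The product $F(\theta)\overline{P_N}$ is also balanced. Dividing its discrepancy by $|Q_N|$ gives
$$|F(\theta)/\overline{\rho_N}-G(\theta)|\le2\Lambda/t\le\eta t/2.$$
The last two displays give $|F(\theta)-G(\theta)|\le\eta M(\theta)$, which proves (3).

**Integration.** Let
$$\nu(\theta)=\frac{a}{\pi\,(a^2+(\theta-\Im s)^2)}.$$
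The Poisson inequality [4, Chapter II, §4] says that $\log|J(s)|\le\int\log|J(i\theta)|\,\nu(\theta)\,d\theta$ whenever $J$ is bounded and holomorphic on the closed right half-plane.

We need two masses. Since $|\Im s|\le\frac94a$,
$$\int_I\nu\ \ge\ \frac{\arctan\frac72-\arctan1}{\pi}>0.16.$$
The densities $\nu(\alpha)$ and $\nu(\alpha+h)$ cross halfway between their centers, so their minimum has integral $1-\frac2\pi\arctan\frac{|h|}{2a}$. Removing the tails gives, for $h\in I$,
$$\int_{|\alpha|\le200a}\min\big(\nu(\alpha),\nu(\alpha+h)\big)\,d\alpha\ \ge\ \frac2\pi\Big(\arctan\frac85-\frac1{197}\Big)>0.64.$$

Take $h$ attaining the minimum that defines $t_0$. Then $M(\alpha)M(\alpha+h)\le t$ for $|\alpha|\le200a$: either both factors are values of $|F|$, or one equals $t$ and the other is at most $1$. Take logarithms and integrate against the minimum of the two densities. Because $\log M\le0$, we obtain
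$$2\int_{|\theta|\le202a}\log M(\theta)\,\nu(\theta)\,d\theta\ \le\ 0.64\log t.$$

Apply the Poisson inequality to $H_{f,\sigma}/(6\sigma)$, using (3) for $|\theta|\le202a$ and $|F-G|\le1$ elsewhere:
$$\frac{e^{-B}}{6\sigma}\ \le\ 3\,t^{0.32}\eta^{0.16}\ =\ 3\,(4N\Lambda)^{0.16}.$$
The threshold $t$ has canceled. It follows that
$$\Lambda\ge\frac{e^{-6.25B}}{4N(18\sigma)^{6.25}}\ge e^{-6.26B}.$$
This contradiction proves the claim.

## Transfer to the next window

Fix $\sigma'\in[\sigma_{j+1},\infty]$, so that $\sigma'\ge3\sigma$. We turn the product given by the claim into a probe for the width $\sigma'$. That product is the value on $x$ of
$$(6\sigma)^{-r}\sum_{m_1,\dots,m_r}\ \prod_{l=1}^rf_l(d+m_l)\,e^{-(m_l/\sigma)^2-i\theta_lm_l},$$
where $2\le r\le4$, each $f_l$ is $f$ or $\bar f$, $|\theta_l|\le202a$, and $|\sum_l\theta_l|\le1/\sigma$.

Split the sum according to the first index at which $\max_lm_l$ is attained. One part changes by more than $\Lambda/4$ in modulus when $x$ is replaced by $y$. Renumber so that its distinguished index is $r$, and write $m=m_r$. The other variables then range independently over $m_l\le m-\iota_l$, with $\iota_l\in\{0,1\}$.

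We use Gaussian Fourier inversion in the form
$$e^{-cu^2+\beta u}=\frac1{2i\sqrt{\pi c}}\int e^{(\zeta+\beta)^2/(4c)}\,e^{-\zeta u}\,d\zeta\qquad(c>0,\ u\in\mathbb R,\ \beta\in\mathbb C).\tag{4}$$
The contour may be any upward vertical line. Put $\tau=\sqrt B/250$, which is at least $1$ for large $C_0$. By Cauchy's theorem the contour may also be the wedge
$$\zeta=\tau+\tfrac49|\xi|+i\xi,\qquad\xi\in\mathbb R,$$
since the integrand has Gaussian decay between the wedge and the line $\Re\zeta=\tau$. The wedge lies in $\mathcal C$.

**The earlier positions.** For $l<r$, expand $e^{-(m_l/\sigma)^2}$ by (4), with $c=1$ and $\beta=0$, along the line $\zeta_l=-\tau+i\omega_l$. Put $z_l=-\zeta_l/\sigma-i\theta_l$, so that $\Re z_l=\tau/\sigma$. The sum over $m_l$ becomes
$$\frac1{6\sigma}\sum_{m_l\le m-\iota_l}f_l(d+m_l)\,e^{z_lm_l}=\frac{e^{z_lm}\,(T_lf_l)(d+m)}{6\sigma(1-e^{-\tau/\sigma})},$$
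where $T_l$ is a filter of rate $z_l$. The denominator is at least $1$. We have produced the probe
$$f'=f_r\prod_{l<r}T_lf_l,$$
which has size at most $4^{j+1}$ and depends on $\omega_1,\dots,\omega_{r-1}$.

**The latest position.** The remaining weight on $f'(d+m)$ is $e^{-(m/\sigma')^2}e^{-cu^2+\beta u}$, where
$$u=\frac m\sigma,\qquad c=1-\Big(\frac{\sigma}{\sigma'}\Big)^2\in\big[\tfrac89,1\big],\qquad\beta=(r-1)\tau-i\Big(\sum_{l<r}\omega_l+\sigma\sum_{l\le r}\theta_l\Big).$$
Keep the first factor, which is the next window, and expand the second by (4) along the wedge. Summing over $m$ and subtracting the value on $y$ now gives exactly $H_{f',\sigma'}(\zeta/\sigma)$.

It remains to bound the Gaussian weights from (4). Replace the variable $\xi$ by $\omega_r=\Im(\zeta+\beta)$, and let $|\omega|$ be the Euclidean norm of $(\omega_1,\dots,\omega_r)$. Balance and $r\le4$ give $|\xi|\le2|\omega|+1$. Hence $0\le\Re(\zeta+\beta)\le\frac89|\omega|+5\tau$. The logarithm of the modulus of the product of the weights is therefore at most
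$$\frac14\Big[3\tau^2-|\omega|^2+\frac98\Big(\frac89|\omega|+5\tau\Big)^2\Big]\ \le\ 600\tau^2-\frac{|\omega|^2}{40}\ \le\ \frac B{100}-\frac{|\omega|^2}{40}.$$
All position sums are finite, so this decay justifies the interchanges above. We conclude that
$$\Lambda\le O(e^{B/100})\int_{\mathbb R^r}e^{-|\omega|^2/40}\,|H_{f',\sigma'}(\zeta/\sigma)|\,d\omega.$$

Since $\Re\zeta\ge1$ and only $m\ge0$ contributes, $|H_{f',\sigma'}(\zeta/\sigma)|=O(\sigma)$. The region $|\omega|>20\sqrt B$ thus contributes $O(\sigma e^{-9B})$ to the integral, which is negligible. So some $\omega$ with $|\omega|\le20\sqrt B$ has
$$|H_{f',\sigma'}(\zeta/\sigma)|\ge e^{-6.3B}=e^{-B_{j+1}}.$$

Recall that $\sqrt B/\sigma=a_{j+1}$. At this $\omega$, the point $\zeta/\sigma\in\mathcal C$ has modulus at most $50a_{j+1}$, and the new rates satisfy
$$\Re z_l=a_{j+1}/250,\qquad|z_l|\le202a+21a_{j+1}=O(a_j).$$
The other rates of $f'$ are rates of $f$ or their conjugates. The induction is complete.

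## Shuffle and interpolation at the last stage

Take $f$ and $s$ from stage $b$ with $\sigma=\infty$. By (2), $d\,\Re s\le50$, so
$$\Big|\sum_m\big(f_x(m)-f_y(m)\big)e^{-sm}\Big|\ge e^{-B_b-50}.\tag{5}$$
Put $A=C^3K/q$. The recursion for $a_j$ shows that every rate $z$ of $f$ satisfies
$$\min(|z|,\,k|z|^2)\le A\,\Re z.\tag{6}$$
So does $z=s$, because $|s|\le3\Re s$.

**Sorting the positions.** The probe $f$ unfolds into a rooted tree with at most $k$ vertices. The letter probe is a single vertex. For a product $g\cdot Tg'$, attach the root of $g'$ as a child of the root of $g$, and label the new edge by $T$.

Then $f_u(m)$ is $\mu$ times a sum over placements of the vertices in $\mathbb Z$, where $\mu=\prod_{\text{edges}}(1-e^{-\Re z})$. The root is placed at $m$, and each child lies a distance $\gamma\ge\iota$ before its parent. A placement contributes the product of the letters at its vertices and the factors $e^{-z\gamma}$ on its edges.

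Group the placements in (5) by the relative order of the vertices, ties included. There are at most $k^k$ groups. Within one group, the distinct occupied positions run over all tuples $m_1<\dots<m_r$, for some $r\le k$, and the root is at $m_r$. Put $w_0=e^{-s}$. For $1\le l<r$, let $w_l$ be $e^{-s}$ times the product of $e^{-z}$ over the edges spanning the gap $(m_l,m_{l+1})$. For a binary word $u$, define
$$W_u(w)=\sum_{0\le m_1<\dots<m_r<|u|}u_{m_1}\cdots u_{m_r}\,w_0^{m_1}\prod_{l=1}^{r-1}w_l^{\,m_{l+1}-m_l-1}.$$
Since $u_m^2=u_m$, the group contributes $\mu\,w_1\cdots w_{r-1}\,(W_x(w)-W_y(w))$ to the sum in (5). We can therefore fix a group with
$$\mu\,|W_x(w)-W_y(w)|\ge k^{-k}e^{-B_b-50}.\tag{7}$$

Write
$$\kappa(v)=\frac{1-|v|^2}{|1-v|^2}=\Re\frac{1+v}{1-v}.$$
The parameters of this group satisfy
$$\prod_{l=1}^{r-1}\frac1{1-|w_l|}\le\frac1\mu,\qquad\quad\kappa(w_l)\ge\frac1{4A}\quad(0\le l<r).\tag{8}$$

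For the first inequality, expand the product as a sum over nonnegative gap lengths. These lengths give each edge a length $\gamma$, and the corresponding term is at most $\prod_{\text{edges}}e^{-\gamma\Re z}$. Since the tree is connected, the edge lengths determine the gap lengths. Summing over all nonnegative edge lengths gives $1/\mu$.

For the second, write $w_l=e^{-z}$, where $z$ is a sum of at most $k$ numbers obeying (6). Split $z=z'+z''$, with $z'$ collecting the summands whose modulus is at most $A$ times their real part. Then $|z'|\le A\Re z$, and Cauchy–Schwarz gives $|z''|^2\le A\Re z$. Hence $\min(|z|,|z|^2)\le4A\Re z$. The formula $1-e^{-z}=z\int_0^1e^{-vz}\,dv$ and the triangle inequality give
$$|1-w_l|\le\frac{|z|}{\Re z}(1-|w_l|),\qquad|1-w_l|\le\min(1,|z|)\,(1+|w_l|).$$
Multiplying these two bounds completes the proof of (8).

**Passing to traces.** If $U$ is a trace of $u$, then
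$$\mathbb E\,W_U(\lambda_0,\dots,\lambda_{r-1})=p^r\,W_u(q+p\lambda_0,\dots,q+p\lambda_{r-1}).\tag{9}$$
This identity is standard (compare [2, 3]). The $r$ selected letters survive with probability $p^r$, and the numbers of survivors before and between them are independent binomials.

To use (9), we move the $w_l$ into the disk of center $q$ and radius $p$. Put $R_l=(1+w_l)/(1-w_l)$. For $\Re\zeta\ge\frac12$ define
$$R_l(\zeta)=R_l+\kappa(w_l)(\zeta-1),\qquad w_l(\zeta)=\frac{R_l(\zeta)-1}{R_l(\zeta)+1}.$$
Then $w_l(1)=w_l$ and $\kappa(w_l(\zeta))=\kappa(w_l)\Re\zeta$. Also
$$|R_l(\zeta)+1|\le|R_l+1|\,(1+|\zeta-1|)\le3|\zeta|\,|R_l+1|,$$
so
$$1-|w_l(\zeta)|^2=\frac{4\,\Re R_l(\zeta)}{|R_l(\zeta)+1|^2}\ge\frac{1-|w_l|^2}{18|\zeta|^2}.$$

Let $S=8Aq/p=8C^3K/p$. On the line $\Re\zeta=S$, (8) gives $\kappa(w_l(\zeta))\ge2q/p$. There $\lambda_l=(w_l(\zeta)-q)/p$ satisfies
$$p^2(1-|\lambda_l|^2)=p\big(1-|w_l(\zeta)|^2\big)-q\,|1-w_l(\zeta)|^2\ge\frac p2\big(1-|w_l(\zeta)|^2\big).$$

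Thus $1-|w_l(\zeta)|$ on the half-plane, and $1-|\lambda_l|$ on the line, are both at least $(1-|w_l|)/|9\zeta|^2$. Sum the geometric series over the gaps and use (8). For every binary word $u$ of length at most $n$, this bounds both $|W_u(w(\zeta))|$ and $|W_u(\lambda)|$ by $n|9\zeta|^{2k}/\mu$. Consequently the holomorphic function
$$\Phi(\zeta)=\frac{\mu\,\big(W_x(w(\zeta))-W_y(w(\zeta))\big)}{2n\,(9\zeta)^{2k}}$$
satisfies $|\Phi|\le1$ for $\Re\zeta\ge\frac12$. By (9) and the definition of $\delta$, it satisfies $|\Phi|\le\delta p^{-k}$ for $\Re\zeta=S$.

The three-lines theorem [8, Theorem 12.8] says that, for a bounded holomorphic function on a closed vertical strip, the logarithm of its supremum modulus on a vertical line is convex in the abscissa. Hence $|\Phi(1)|\le(\delta p^{-k})^{1/(2S-1)}$. Comparing with (7) gives
$$\log(1/\delta)\le k\log(1/p)+2S\big(B_b+50+\log(2n)+k\log(81k)\big).$$

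Here $S=O(1.03^b/p)$. Since $\log n\le2^bL$, the last bracket is $O(b\,6.3^bL)$. As $6.3\cdot1.03=6.489<2^{2.7}$, we obtain
$$\log(1/\delta)=O(p^{-1}2^{2.7b}L)=O(p^{-1}X^{2.7}L).$$
Finally, $XL=L+\log n=O(\log n)$ because $q\ge1/n$. This proves (1).

**Reconstruction.** Let $\delta_0$ be the lower bound for $\delta$ given by (1), which is the same for all pairs. Draw $\lceil8\delta_0^{-2}n\log n\rceil$ traces. For each pair of candidates, fix an event whose probabilities under the two trace laws differ by at least $\delta_0$. The winner of the pair is the candidate whose probability is nearer the observed frequency.

Hoeffding's inequality [5] bounds by $e^{-2mv^2}$ the probability that a frequency in $m$ independent trials deviates from its mean by at least $v$ in a given direction. The true string therefore fails to beat a given rival with probability at most $n^{-4n}$. There are at most $n^n$ rivals, so it beats them all with probability at least $63/64$. Output the candidate that wins all its comparisons, if there is one. This proves Theorem 1 for binary strings.

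## Extension to general symbols

First draw $\lceil p^{-1}\log(6n)\rceil$ traces. With probability at least $5/6$, every position survives in one of them. The observed symbols then form a set of size at most $n$ that contains all letters of the source, leaving at most $n^n$ candidates.

Any two distinct candidates remain distinct under some letterwise map to $\{0,1\}$. This map commutes with deletion, so their trace laws are at total variation distance at least $\delta_0$. Run the preceding comparisons on fresh traces. The total failure probability is at most $1/6+1/64<1/3$, and the number of traces is within the stated bound. ∎
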